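# The exact uniform gain over kernel density estimators on the torus

Claude

*Autonomous unpublished manuscript*

**Abstract:** The mean integrated squared error (MISE) of a kernel estimator on the $d$-dimensional torus is known exactly. We ask by how much an arbitrary estimator can lower it at all densities simultaneously. For densities bounded by any $B>1$, and non-negative kernels with positive, regularly shaped Fourier coefficients of spectral scale $R$, the answer is $\{\mathcal C+o(1)\}R^{2d}/n^2$, where $\mathcal C>0$ is an explicit integral. This holds for $R$ in a polynomial range which, for the von Mises kernel, contains the MISE-optimal order in every dimension. We then treat mixed derivatives and drop boundedness. For large $n$, an explicit estimator has smaller MISE than a prescribed regular kernel estimator at every density. For densities with $L_2$ norm at most $\log n$, the same estimator satisfies an asymptotically exact oracle inequality. On the circle it attains Pinsker's bound for the density at every integer smoothness.

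**Key words and phrases:** Bayes risk, exact MISE, mixed derivatives, oracle inequality, Pinsker's constant, toroidal kernels, uniform domination, von Mises density

## 1. Introduction

Several angles measured on the same unit, such as the dihedral angles of a protein backbone, form a point of the torus $\mathbb T^d$. Di Marzio, Panzera and Taylor (2011) introduced kernel estimators for the density of such data and for its mixed derivatives. Their main result, Theorem 1 of that paper, gives the exact MISE in terms of Fourier coefficients. From it they derive the optimal kernel for a given density, and they also obtain minimax rates over Sobolev classes. An exact risk formula invites a further question: how far can it be lowered without being raised at any density?

Within the class of kernel estimators much is known. The optimal kernel goes back to Watson and Leadbetter (1963). Cline (1988) showed that, on Euclidean space, the kernels which no other kernel improves are those with Fourier transform in $[0,1]$. Tsuruta (2026) uses the exact formula on the circle to study flat-top kernels.

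Outside that class, the correction of Glad et al. (2003) never increases the error, but it leaves a *bona fide* estimate unchanged. The shrinkage rules of Muandet et al. (2016) improve empirical kernel means over restricted classes of distributions. West (1991) observed that most kernel estimates are not coherent predictive densities.

A different literature gives data-driven estimators that are asymptotically efficient or sharp minimax; see Stone (1984), Dalelane (2005), Rigollet and Tsybakov (2007) and Efromovich (2008). Their oracle inequalities have positive remainders, so they do not exclude doing worse than a given kernel estimator at some densities.

In this paper we obtain two results.

* For the density itself, positive regular kernels, bounded densities and a polynomial range of smoothing degrees, we find the largest uniform reduction of the exact MISE over all estimators, including its constant (Theorem 1).
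* For every mixed derivative, every regular kernel and large $n$, we give an explicit estimator whose remainder against that kernel is negative at every density. It is also asymptotically as good as the best member of a large family of kernels, for densities whose $L_2$ norm is at most $\log n$ (Theorem 2).

We know of no earlier result of either kind. Several of the tools are borrowed. The search for an obstruction among low-order moments has a counterpart in the irreversibility of Fleming–Viot processes (Li et al., 1999). Our use of integration by parts follows Stein (1981) and the van Trees method (Gill and Levit, 1995). The comparison of cross-validation scores follows Stone (1984), with a condition on the weights in the spirit of Cavalier et al. (2002).

In Section 2 we describe the kernels. Section 3 gives the maximal uniform gain. Section 4 combines domination with selection of the smoothing degree, and Section 5 specializes to the von Mises kernel. Proofs are in the Appendix.

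## 2. Toroidal kernels

Densities and integrals on $\mathbb T^d$ refer to the uniform probability measure. To obtain the MISE in the Lebesgue convention, multiply by $(2\pi)^{-d}$. A kernel $K$ is real and even with $\int K=1$, and need not be a product. With $e_j(\theta)=e^{-ij\cdot\theta}$ for $j\in\mathbb Z^d$, put
$$\gamma_j=\int Ke_j,\qquad \beta_j=1-\gamma_j .$$

**Definition 1.** *A sequence of kernels $K=K_n$ is* regular, *with scale $R=R_n$ and profile $\Gamma$, if for some $\eta,c,C>0$:*

*i) $n^{\eta}\le R\le n^{1/d-\eta}$;*

*ii) $\sup_j|\gamma_j-\Gamma(j/R)|\to0$, where $\Gamma:\mathbb R^d\to[0,1]$ is continuous;*

*iii) $|\gamma_j|\le Ce^{-c|j|/R}$.*

*It is* positive *if, in addition, $K\ge0$, all $\gamma_j>0$, and $0<\Gamma(x)<1$ for $x\neq0$.*

Products of von Mises, wrapped normal or wrapped Cauchy densities give positive regular sequences. The twiced von Mises kernel is regular.

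**Lemma 1.** *For a positive regular sequence and large $n$, we have $\beta_j\ge c\min(1,|j|^2/R^2)$. Moreover, for $k,l\ne0$ and $j=k+l$,*
$$\frac{(\beta_j\gamma_k\gamma_l-\beta_k\gamma_l\gamma_j-\beta_l\gamma_j\gamma_k)^2}{\beta_k\beta_l}\le Ce^{-c(|k|+|l|)/R}\Big(1+\frac R{|k|}\Big)^{1/2}\Big(1+\frac R{|l|}\Big)^{1/2}.\tag{2.1}$$

*Proof.* See Appendix. □

Our constant is an integral over triples $x_1+x_2+x_3=0$ in $\mathbb R^d$, with respect to $dx_1dx_2$. Write $\Gamma_i=\Gamma(x_i)$ and $\bar\Gamma_i=1-\Gamma_i$, and define
$$\mathcal C(\Gamma):=\frac12\iint\frac{\Gamma_3^2\,(\Gamma_1-\Gamma_2)^2}{\bar\Gamma_3\,(\bar\Gamma_1+\bar\Gamma_2+\bar\Gamma_3)}\,dx_1dx_2 .\tag{2.2}$$
A function of the triple is called *invariant* if it is unchanged by permutations and by a common change of sign.

**Lemma 2.** *For the profile of a positive regular sequence, $0<\mathcal C(\Gamma)<\infty$. Furthermore, $\mathcal C(\Gamma)$ is the minimum over invariant $\mu$ of*
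$$J(\mu):=\frac12\iint\frac{(\Gamma_1\Gamma_2-\mu)^2}{\bar\Gamma_1\bar\Gamma_2}\,dx_1dx_2 .$$
*The minimum is attained at $\mu_*=\Sigma/(\bar\Gamma_1+\bar\Gamma_2+\bar\Gamma_3)$, where $\Sigma=\bar\Gamma_1\Gamma_2\Gamma_3+\Gamma_1\bar\Gamma_2\Gamma_3+\Gamma_1\Gamma_2\bar\Gamma_3$.*

*Proof.* See Appendix. □

## 3. The maximal uniform gain

Let $\boldsymbol\Theta=(\Theta_1,\dots,\Theta_n)$ be a random sample from $f$. Put
$$c_j=\int fe_j,\qquad Z_j=\frac1n\sum_{i=1}^ne_j(\Theta_i),\qquad \xi_j=Z_j-c_j,\qquad \rho_j=c_j-\gamma_jZ_j .$$
The kernel estimator $\hat f$ has Fourier coefficients $\gamma_jZ_j$. For a multi-index $r$, let $w_j=\prod_sj_s^{2r_s}$. The exact formula of Di Marzio et al. (2011) then reads
$$\mathsf{MISE}_f[\hat f^{(r)}]=\sum_{j\ne0}w_j\Big\{\beta_j^2|c_j|^2+\frac{\gamma_j^2}{n}(1-|c_j|^2)\Big\}.\tag{3.1}$$
In this section $r=0$.

**Definition 2. (Uniform gain)** *Let $\mathcal F_B$ be the set of densities bounded by $B>1$. The maximal uniform gain over $\hat f$ is*
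$$\Delta_n(B):=\sup_{\tilde f}\ \inf_{f\in\mathcal F_B}\big\{\mathsf{MISE}_f[\hat f]-\mathsf{MISE}_f[\tilde f]\big\},$$
*where $\tilde f$ ranges over all estimators.*

The uniform gain is a squared distance from the Bayes estimators. Given a prior on $\mathcal F_B$, let $y_j=\mathsf E[\rho_j\mid\boldsymbol\Theta]$, where expectations now include the prior.

**Lemma 3.** *For every prior, $\Delta_n(B)\le\sum_j\mathsf E|y_j|^2$. For every finite set $A=-A$ of frequencies, $\Delta_n(B)\ge\inf\sum_{j\in A}\mathsf E|y_j|^2$, where the infimum is over finitely supported priors.*

*Proof.* See Appendix. □

Our main result is the following.

**Theorem 1.** *Let $K_n$ be a positive regular sequence. Suppose that, for some $\eta>0$,*
$$R\le n^{\min\{1/4,\;1/(d+2)\}-\eta}.$$
*Then, for every fixed $B>1$,*
$$\Delta_n(B)=\{\mathcal C(\Gamma)+o(1)\}\,\frac{R^{2d}}{n^2}.$$

*Proof.* See Appendix. □

Thus one estimator lowers (3.1) by $\{\mathcal C(\Gamma)-o(1)\}R^{2d}/n^2$ at every density in $\mathcal F_B$. No estimator achieves a larger constant, on this class or on any class containing it. No smoothness of $f$ is assumed, and the constant does not depend on $B$. The estimator comes from a minimax theorem, and we do not have it in closed form.

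**Remark 1.** The phenomenon is absent from the Gaussian white noise model with an unrestricted signal. There the estimator with weights $\gamma_j$ is Bayes for independent Gaussian coefficients with variances $\gamma_j/(n\beta_j)$, so its uniform gain is zero. For densities, the variance of the noise depends on the signal. A prior making $\hat f$ Bayes would need third moments that are not symmetric in their three frequencies, and (2.2) measures this lack of symmetry.

## 4. Selection of the smoothing degree

Theorem 1 shows that the uniform gain is of second order. Nevertheless, even a much smaller gain can pay for a test which abandons $\hat f$ when a better kernel is available. We now allow any $r$, unbounded densities, and kernels taking negative values.

Write $\|p\|_w^2=\sum_{j\neq0}w_j|p_j|^2$. For a real even sequence $\lambda$ with $\lambda_0=1$, put
$$\ell(\lambda)=\|\lambda Z-c\|_w^2,\qquad V(\lambda)=\|\lambda\|_w^2/n .$$
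So $\ell(\lambda)$ is the integrated squared error, for $f^{(r)}$, of the kernel with coefficients $\lambda_j$.

Let $\Lambda_n$ be a non-empty family of at most $n^2$ such sequences, with $|\lambda_j|\le1$. We require each member to have a radius $M=M(\lambda)$ such that
$$e^{\sqrt{\log n}}\le M\le n^{1/d},\qquad \lambda_j=0\ \text{ for }|j|_\infty>M,\qquad \|\lambda\|_w^2\ge M^{2|r|+d-1/4}.\tag{4.1}$$

The estimator is built in two stages from a regular sequence $K_n$.

*Correction.* Let $x_0$ be the last point of the ray $\{(t,\dots,t):t>0\}$ at which $\Gamma=1/2$, so that $\Gamma(2x_0)<1/2$. Let $j_0$ be a lattice point nearest to $Rx_0$. In this construction, subscripts 1 and 2 stand for the frequencies $j_0$ and $2j_0$. Put
$$a_i=1-\frac{n-1}{n}\gamma_i,\qquad m_i=\frac{\gamma_i}{na_i},\qquad G=a_1a_2m_1(m_1-m_2)(1-m_2),$$
$$P=\frac{nZ_1^2-Z_2}{n-1},\qquad P'=\frac{nZ_2\bar Z_1-Z_1}{n-1},$$
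$$H_1=a_2\{(2m_2-m_1+m_1m_2)Z_1-(1+m_2)P'\},\qquad H_2=a_1\{(1+m_1)P-m_1(1+m_2)Z_2\}.$$
Obtain $f^\flat$ from $\hat f$ by adding $GH_1/4$ to the coefficient at $j_0$, and $4^{-|r|}GH_2/4$ to the coefficient at $2j_0$. The conjugate amounts are added at $-j_0$ and $-2j_0$.

*Test.* Let $\gamma^\circ$ be $\gamma$ truncated to $|j|_\infty\le R\log^2n$. Define
$$\mathsf{CV}(\lambda)=\sum_{j\ne0}w_j\{\lambda_j^2|Z_j|^2-2\lambda_j(|Z_j|^2-1/n)\},$$
$$D(\lambda,\lambda')=\|(\lambda-\lambda')Z\|_w^2+V(\lambda)+V(\lambda'),\qquad \hat S^2=\sum_{|j|_\infty\le2n^{1/d}}|Z_j|^2 .$$
Let $\hat\lambda$ minimize $\mathsf{CV}$ over $\Lambda_n$. Let $\check f$ be the estimator with coefficients $\hat\lambda_jZ_j$ if
$$\hat S\le\log^2n\quad\text{and}\quad \mathsf{CV}(\hat\lambda)+\frac{2D(\hat\lambda,\gamma^\circ)}{\log n}\le\mathsf{CV}(\gamma^\circ).\tag{4.2}$$
Otherwise let $\check f=f^\flat$.

**Theorem 2.** *Let $K_n$ be regular and let $r$ be any multi-index. There are $c,C,n_0>0$, not depending on $f$, such that for $n\ge n_0$ and every density $f$ with $f^{(r)}\in L_2$:*

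*i) $\mathsf{MISE}_f[\check f^{(r)}]\le\mathsf{MISE}_f[\hat f^{(r)}]-cR^{2|r|}n^{-4}$;*

*ii) if also $\|f\|_2\le\log n$, then*
$$\mathsf{MISE}_f[\check f^{(r)}]\le\Big(1+\frac C{\log n}\Big)\,\mathsf E\min_{\lambda\in\Lambda_n}\ell(\lambda).$$

*Proof.* See Appendix. □

We do not claim that the gain in *i)* is the largest possible. Its role is to make *i)* and *ii)* hold for the same estimator.

As an application, let $\Lambda_n$ consist of those Pinsker weights
$$\lambda_j=\Big(1-\Big\{\sum_s(j_s/M_s)^{2q}\Big\}^{1/2}\Big)_+$$
that satisfy (4.1), with positive integers $q\le n$ and $M_s\le n^{1/d}$. Let $\mathcal S(q,L)$ be the class of densities with $\|f\|_2\le L$ and $\|\partial^qf^{(r)}/\partial\theta_s^q\|_2\le L$ for $s=1,\dots,d$. Put
$$\nu_s=\frac{2r_s+1}{2q},\qquad\nu=\sum_s\nu_s,\qquad I=\int_{\mathbb R^d}\prod_sx_s^{2r_s}\Big(1-\Big\{\sum_sx_s^{2q}\Big\}^{1/2}\Big)_+^2dx .$$

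**Corollary 1.** *With this family, $\check f$ satisfies Theorem 2 i) and, for every integer $q\ge1$ and every $L>1$,*
$$\sup_{f\in\mathcal S(q,L)}\mathsf{MISE}_f[\check f^{(r)}]\le\{1+\nu+o(1)\}\Big(\frac{IL^{2\nu}}{n\prod_s\nu_s^{\nu_s}}\Big)^{1/(1+\nu)}.$$

*Proof.* See Appendix. □

For $d=1$ and $r=0$ we have $I=4q^2/\{(q+1)(2q+1)\}$. After the change of normalization, the right-hand side is then the minimax bound of Efromovich and Pinsker (1982), which is the benchmark (3.5) of Di Marzio et al. (2011). Attaining this bound adaptively is classical. What is new is to attain it while beating a prescribed kernel estimator at every density.

## 5. Von Mises kernel theory

For the product von Mises kernel with concentration $\kappa$, we have $\gamma_j=\prod_s\mathcal I_{j_s}(\kappa)/\mathcal I_0(\kappa)$, where $\mathcal I_j$ is the modified Bessel function. The scale is $R=\kappa^{1/2}$ and the profile is $\Gamma(x)=e^{-|x|^2/2}$.

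**Corollary 2.** *Let $\hat f$ use the von Mises kernel, and let $\eta>0$.*

*i) If $n^\eta\le\kappa\le n^{\min\{1/2,\,2/(d+2)\}-\eta}$, then $\Delta_n(B)=\{\mathcal C(e^{-|\cdot|^2/2})+o(1)\}\kappa^d/n^2$.*

*ii) If $n^\eta\le\kappa\le n^{2/d-\eta}$, the estimator of Corollary 1 dominates $\hat f^{(r)}$ for large $n$. Moreover, $\mathsf{MISE}_f[\check f^{(r)}]/\mathsf{MISE}_f[\hat f^{(r)}]\to0$ at every fixed $f\in\bigcup_L\mathcal S(3,L)$ for which $f^{(r)}$ is not constant.*

*Proof.* See Appendix. □

The MISE-optimal order $\kappa\asymp n^{2/(d+4)}$ lies in the range of *i)* for every $d$. There the MISE of a smooth density has order $n^{-4/(d+4)}$, and the maximal uniform gain has exact order $n^{-8/(d+4)}$.

## Appendix

Throughout, $c$ and $C$ denote positive constants and $n$ is large. All bounds are uniform in the densities and priors under consideration.

**Proof of Lemma 1** Since $(2\beta_j)^{1/2}=\|1-e_j\|_{L_2(K)}$, the function $\beta_j^{1/2}$ is even and subadditive. Conditions *ii)* and *iii)* of Definition 1 give $\beta_j\ge c$ for $|j|\ge R/2$. For smaller $j\neq0$, take $m=\lfloor R/|j|\rfloor$ and use $\beta_j\ge\beta_{mj}/m^2$.

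For (2.1) we may assume $\beta_l\le\beta_k$. The expression squared in the numerator equals $\gamma_l(\gamma_k-\gamma_j)-\beta_l\gamma_j\gamma_k$. Subadditivity gives $|\gamma_k-\gamma_j|\le3(\beta_k\beta_l)^{1/2}$, so the ratio is at most 16.

Each term of that expression contains two of $\gamma_j,\gamma_k,\gamma_l$. Hence the ratio is also at most $Ce^{-c(|k|+|l|)/R}(1+R/|k|)^2(1+R/|l|)^2$. Combine the two bounds by $\min(1,t)\le t^{1/4}$. □

**Proof of Lemma 2** The measure $dx_1dx_2$ is invariant under permutations of the triple. Put $t_1=\Gamma_2\Gamma_3$, and define $t_2,t_3$ cyclically. Then
$$J(\mu)=\frac16\iint\frac{\sum_i\bar\Gamma_i(t_i-\mu)^2}{\bar\Gamma_1\bar\Gamma_2\bar\Gamma_3}.$$
The numerator is minimized at $\mu_*$, where it equals $\sum_{i<i'}\bar\Gamma_i\bar\Gamma_{i'}(t_i-t_{i'})^2/\sum_i\bar\Gamma_i$. Since $t_1-t_2=\Gamma_3(\Gamma_2-\Gamma_1)$, this gives (2.2).

The constant is positive because $\Gamma$ is continuous and not constant. It is finite because $J(\mu_0)<\infty$ for $\mu_0=\Gamma_1\Gamma_2\Gamma_3+\Sigma/2$, by the limiting form of (2.1). □

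**Proof of Lemma 3** The Bayes risk of $\hat f$ exceeds that of $\hat f+h$ by
$$\sum_j\mathsf E\{2\,\mathrm{Re}\,\bar h_jy_j-|h_j|^2\}\le\sum_j\mathsf E|y_j|^2 .$$
This proves the first assertion.

For the second, restrict $h$ to real trigonometric polynomials with frequencies in $A$ and $|h_j|\le1+|\gamma_j|$. As functions of the sample, these form a convex, weakly compact subset of an $L_2$ space. The gain is concave and weakly upper semicontinuous in $h$, and it is affine in the prior. Under these conditions the minimax theorem of Fan (1953) allows the maximum over $h$ and the infimum over priors to be interchanged. For a given prior, the maximum is attained at $h_j=y_j$, $j\in A$. □

**Proof of Theorem 1** Put
$$N=R^d,\quad\varepsilon=(N/n)^{1/2},\quad\sigma=(R^{\max(d,2)}/n)^{1/2},\quad M=R\log^2n,\quad A=\{0<|j|_\infty\le M\}.$$
By the assumption on $R$, the quantities $\varepsilon$, $\sigma$, $\sigma^3/\varepsilon^2$ and $R^4\varepsilon^4$ are $O(n^{-c})$. We must show that $\Delta_n(B)/\varepsilon^4\to\mathcal C(\Gamma)$.

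An event is *negligible* if its probability is $O(n^{-p})$ for every $p$. For $b_n\ge n^{-C}$, write $U\prec b_n$ if $|U|\le b_n(\log n)^C$ outside a negligible event and each moment of $U$ is polynomially bounded in $n$. By Markov's inequality, this relation is preserved by conditional expectation. We use two facts.

(F1) For $a\in C_c^\infty(\mathbb R^{2d})$ and trigonometric polynomials $p,p'$, put
$$a[p,p'](\theta)=\sum_{k,l}a(k/R,l/R)\,p_kp'_l\,e^{i(k+l)\cdot\theta}.$$
By Fourier inversion,
$$a[p,p'](\theta)=\iint\hat a(t,t')\,p(\theta+t/R)\,p'(\theta+t'/R)\,dt\,dt',\qquad \hat a\in L_1 .$$
So $a[p,p']$ obeys the same Hölder inequalities as the product $pp'$, up to a constant. Likewise, a multiplier $\psi(j/R)$ with $\psi\in C_c^\infty(\mathbb R^d)$ is bounded on $L_\infty$ uniformly in $R$.

(F2) If $b_j$ is deterministic, bounded and supported in $|j|_\infty\le3M$, then $\|\sum_jb_j\xi_je^{ij\cdot\theta}\|_\infty\prec\varepsilon$. Indeed, at each $\theta$ this is an average of $n$ centred variables whose variance and range are $O(M^d)$, because $f\le B$. Apply Bernstein's inequality on a grid of polynomial size.

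*Lower bound.* Fix a real, symmetric, even function $\alpha\in C_c^\infty(\mathbb R^{2d})$. We assume that it is supported where $x_1,x_2,x_3\ne0$ and that
$$\alpha(x_1,x_2)+\alpha(x_2,x_3)+\alpha(x_3,x_1)=0\qquad(x_1+x_2+x_3=0).\tag{A.1}$$
Write $\alpha_{kl}=\alpha(k/R,l/R)$. Choose an even $\psi\in C_c^\infty(\mathbb R^d\setminus\{0\})$ with $0\le\psi\le1$, equal to 1 at $x_1,x_2,x_3$ whenever $(x_1,x_2)\in\operatorname{supp}\alpha$.

Take any finitely supported prior, and put $\mathcal D=\sum_{j\in A}\mathsf E|y_j|^2$. We may assume $\mathcal D\le\{\mathcal C(\Gamma)+1\}\varepsilon^4$. With $g_j=\mathsf E[\xi_j\mid\boldsymbol\Theta]$, we have
$$Y_j:=\beta_jZ_j=y_j+g_j .$$
Let $Y,y,g,\xi,f_\psi$ be the trigonometric polynomials whose coefficients are $Y_j,y_j,g_j,\xi_j,c_j$, each multiplied by $\psi(j/R)$. By (F1), (F2) and $K\ge0$,
$$\|g\|_\infty\prec\varepsilon,\qquad\|f_\psi\|_\infty\le C,\qquad\|Y\|_\infty+\|y\|_\infty\prec1,\qquad\mathsf E\|y\|_2^2\le C\varepsilon^4.\tag{A.2}$$

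*Step 1: second moments.* Let $u_j=\mathsf E|c_j|^2$. Then $\mathsf E|Z_j|^2\le u_j+1/n$, and
$$\mathsf E\bar Z_jy_j=\mathsf E\bar Z_j\rho_j=\beta_ju_j-\gamma_j(1-u_j)/n .$$
By the Cauchy–Schwarz inequality, $u_j+1/n\le2/(n\beta_j)+\mathsf E|y_j|^2/\beta_j^2$. Lemma 1 therefore gives, for any fixed $C'$,
$$\sum_{0<|j|\le C'R}u_j\le C(\sigma^2\log n+R^4\varepsilon^4)=O(n^{-c}).\tag{A.3}$$
On the support of $\psi(\cdot/R)$ we have $\beta_j\ge c$. Summing over that support, the same identity yields
$$\sum u_j\le C\varepsilon^2,\qquad\sum\Big|u_j-\frac{\gamma_j}{n\beta_j}\Big|+\sum\Big|\mathsf E|Y_j|^2-\frac{\beta_j}n\Big|\le C\varepsilon^3.\tag{A.4}$$

*Step 2: third moments.* Let $T(p,p',p'')=\int\alpha[p,p']\,p''$. By (A.1), $T(p,p,p)=0$ for every $p$. Hence
$$\mathsf ET(Y,Y,y)=-\mathsf ET(Y,Y,g)=-\mathsf ET(Y,Y,\xi).$$
For $j+k+l=0$,
$$\mathsf E[Z_kZ_l\xi_j\mid f]=\frac{|c_k|^2+|c_l|^2-2c_jc_kc_l}{n}+\frac{1-|c_j|^2-|c_k|^2-|c_l|^2+2c_jc_kc_l}{n^2}.$$
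Multiply by $\alpha_{kl}\beta_k\beta_l$ and sum. Since $\sum_j|c_j|^2\le B$, the sum of $\mathsf E|c_jc_kc_l|$ over these triples is at most $CN^{1/2}\varepsilon^2$. These terms therefore contribute $O(\varepsilon^4N^{-1/2})$. For the other terms use (A.4) and the identity $\gamma_k\beta_l+\beta_k\gamma_l+\beta_k\beta_l=1-\gamma_k\gamma_l$. As $\sum\alpha_{kl}=0$, we obtain
$$\mathsf ET(Y,Y,y)=\frac1{n^2}\sum_{k,l}\alpha_{kl}\gamma_k\gamma_l+o(\varepsilon^4).$$
Now $T(Y,Y,y)=T(g,g,y)+2T(g,y,y)$, because $T(y,y,y)=0$. Also $|T(g,y,y)|\le C\|g\|_\infty\|y\|_2^2$, which has mean $o(\varepsilon^4)$ by (A.2). Thus
$$\mathsf ET(g,g,y)=\varepsilon^4\Big\{\iint\alpha\,\Gamma_1\Gamma_2+o(1)\Big\}.\tag{A.5}$$

*Step 3: fourth moments.* Let $F(p_1,p_2,p_3,p_4)=\int\alpha[p_1,p_2]\,\alpha[p_3,p_4]$. In $F(g,Y,Y,Y)$, substitute $Y=g+y$. Terms with one factor $y$ are at most $C\|y\|_2\|g\|_\infty^3$. Terms with two or three are at most $C\|y\|_2^2\|g\|_\infty(\|g\|_\infty+\|y\|_\infty)$. By (A.2),
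$$\mathsf E\|\alpha[g,g]\|_2^2=\mathsf EF(g,Y,Y,Y)+o(\varepsilon^4)=\mathsf EF(\xi,Y,Y,Y)+o(\varepsilon^4).$$

Expand the last expectation in cumulants, conditionally on $f$, using the representation in (F1). The factor $\xi$ is centred, so it must be grouped with one, two or three factors $Y$.

A joint cumulant of $m\ge2$ of these polynomials, at arbitrary points, is $O(N^{m-1}/n^{m-1})$. Indeed, each polynomial is an average of $n$ variables with range and second moment $O(N)$. So the fourth cumulant contributes $O(\varepsilon^6)$, and the third cumulants contribute $O(\varepsilon^4\,\mathsf E\|f_\psi\|_2)=O(\varepsilon^5)$.

In the remaining terms, the covariance $\beta_{k'}(c_{k+k'}-c_kc_{k'})/n$ of $\xi_k$ and $Y_{k'}$ multiplies the other two factors $Y$. We split it into three parts.

* The part $c_kc_{k'}$ contributes at most $Cn^{-1}\mathsf E\|f_\psi\|_\infty^2\|Y\|_2^2=O(\varepsilon^2/n)=o(\varepsilon^4)$.
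* Consider the part $c_{k+k'}$ with $k+k'\ne0$. Each value of $k+k'$ arises from $O(N)$ pairs. By Cauchy–Schwarz the contribution is at most
$$C\varepsilon^2\Big(\sum_{0<|j|\le C'R}u_j\Big)^{1/2}\big(\mathsf E\|Y\|_4^4\big)^{1/2}.$$
This is $o(\varepsilon^4)$ by (A.3), since (A.2) gives $\mathsf E\|Y\|_4^4\le\varepsilon^4(\log n)^C$.
* Consider the part with $k+k'=0$. It vanishes when $\xi$ is paired with the second argument, because $\alpha_{k,-k}=0$. Each of the other two pairings gives $n^{-1}\sum\alpha_{kl}^2\beta_k\mathsf E|Y_l|^2$.

By (A.4) we conclude that
$$\mathsf E\|\alpha[g,g]\|_2^2=\varepsilon^4\Big\{2\iint\alpha^2\bar\Gamma_1\bar\Gamma_2+o(1)\Big\}.\tag{A.6}$$

*Step 4: choice of $\alpha$.* We have $\mathcal D\ge2\mathsf ET(g,g,y)-\mathsf E\|\alpha[g,g]\|_2^2$. Put $\alpha_*=(\Gamma_1\Gamma_2-\mu_*)/(2\bar\Gamma_1\bar\Gamma_2)$. By (A.1), $\iint\alpha\mu_*=0$. So (A.5), (A.6) and Lemmas 2 and 3 give
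$$\liminf\frac{\Delta_n(B)}{\varepsilon^4}\ge2\iint(\alpha\Gamma_1\Gamma_2-\alpha^2\bar\Gamma_1\bar\Gamma_2)=\mathcal C(\Gamma)-2\iint(\alpha-\alpha_*)^2\bar\Gamma_1\bar\Gamma_2 .$$
The function $\alpha_*$ satisfies (A.1), by the definition of $\mu_*$. This property survives multiplication by an invariant cutoff and convolution with an invariant mollifier. Hence the last integral can be made arbitrarily small.

*Upper bound.* By Lemma 3 it suffices to construct a suitable prior. We set $\gamma_j=0$ for $|j|_\infty>M$. This changes $\hat f$, and the coefficients of $K$ in $\ell_1$ norm, by $O(n^{-p})$ for every $p$.

*Step 5: the prior.* Let $\zeta=1/4+\zeta_1$, where $\zeta_1\in C_c^\infty$ is real, invariant and supported where $x_1,x_2,x_3\ne0$. Let $Q(p,p')$ be $pp'/4+\zeta_1[p,p']$ minus its integral.

Let $v$ be the real stationary Gaussian trigonometric polynomial with frequencies in $A$ and $\mathsf E|v_j|^2=\gamma_j/(n\beta_j)$. By Lemma 1, its variance is $O(\sigma^2\log n)$. So any bounded deterministic multiplier applied to $v$ gives a polynomial with supremum $\prec\sigma$.

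Put $\sigma_*=\sigma\log^2n$. Let $\chi$ be a Lipschitz function with values in $[0,1]$, equal to 1 on $[0,1]$ and to 0 on $[2,\infty)$. The prior is the law of
$$f=1+\chi(\|v\|_\infty/\sigma_*)\{v+Q(v,v)\}.$$
Then $|f-1|\le3\sigma_*$, so $f\in\mathcal F_B$. Outside a negligible event $\chi=1$. All quantities below have polynomially bounded moments, so this event can be ignored in mean square estimates. Write $Q_j$ for the coefficients of $Q(v,v)$.

Let $\partial_k$ be differentiation with respect to $v$ in the direction $e_k$, extended complex-linearly. Let $d\xi$ be the empirical measure minus $f\,d\theta$. Define
$$\Psi_k=-\beta_kv_k+\gamma_k\int\frac{\partial_kf}{f}\,d\xi\quad(k\in A),\qquad\Psi_k=0\quad(k\notin A).$$
Since $\int\partial_kf=0$, the variable $\Psi_k$ is $\gamma_k/n$ times the derivative $\partial_k$ of the log posterior density of $v$. Integration by parts gives $\mathsf E[\Psi_k\varphi\mid\boldsymbol\Theta]=0$ when $\varphi$ is $1$, $Z_l$, or $v_l$ with $l\neq-k$. With $\Xi_k=\rho_k+\Psi_k$, these $\varphi$ therefore satisfy
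$$\mathsf E[\rho_k\varphi\mid\boldsymbol\Theta]=\mathsf E[\Xi_k\varphi\mid\boldsymbol\Theta].\tag{A.7}$$

*Step 6: the posterior mean.* Call a sequence $(U_j)_{j\ne0}$ *small* if $\sum\mathsf E|U_j|^2\le\sigma^6(\log n)^C$. This bound is $o(\varepsilon^4)$. When $\chi=1$,
$$\Xi_j=\beta_jQ_j+\gamma_j\int\Big\{\frac{e_j+2Q(v,e_j)}{f}-e_j\Big\}d\xi .$$
The integrand is $2Q(v,e_j)-ve_j+O(\sigma_*^2)$, uniformly in $\theta$ and $j$. The remainder contributes $O(\varepsilon^2\sigma_*^4)$ to the summed variances, so it is small. By the invariance of $\zeta$,
$$\Xi_j=\sum_{k+l=j}\{\beta_j\zeta_{kl}v_kv_l+\gamma_j(2\zeta_{kl}-1)v_l\xi_k\}+\text{small}.\tag{A.8}$$
Here and below, $\zeta_{kl}=\zeta(k/R,l/R)$ and the sums may be restricted to $0<|k|_\infty,|l|_\infty\le3M$. By (F1) and (F2), $\sum\mathsf E|\Xi_j|^2\le\sigma^4(\log n)^C$.

Since $v_k=\gamma_kZ_k+\rho_k-Q_k$ and $\xi_k=\beta_kZ_k-\rho_k$, we have
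$$v_kv_l=\gamma_k\gamma_lZ_kZ_l+\gamma_kZ_k(\rho_l-Q_l)+(\rho_k-Q_k)v_l,$$
$$v_l\xi_k=\beta_k\gamma_lZ_kZ_l+\beta_kZ_k(\rho_l-Q_l)-v_l\rho_k .$$
Substitute these in (A.8) and condition on $\boldsymbol\Theta$. Because $k+l\ne0$, (A.7) allows each $\rho$ to be replaced by $\Xi$.

Every term other than those in $Z_kZ_l$ is then small, by (F1). Indeed, each is bilinear in two polynomials. One has coefficients $\Xi_k$ or $Q_k$, and so has mean squared $L_2$ norm at most $\sigma^4(\log n)^C$. The other has coefficients $v_k$, $\gamma_kZ_k$ or $\beta_kZ_k$, and so has supremum $\prec\sigma$. For the same reason we may replace $Z_k=v_k+Q_k+\xi_k$ by $v_k+\xi_k$ in the terms that remain.

After symmetrizing in $k$ and $l$, we get
$$y_j=\mathsf E[W_j+\text{small}\mid\boldsymbol\Theta],\qquad W_j=\sum_{k+l=j}h_{kl}(v_k+\xi_k)(v_l+\xi_l),\tag{A.9}$$
where
$$2h_{kl}=\gamma_k\gamma_l-\gamma_j\gamma_k\gamma_l-(1-2\zeta_{kl})(\beta_j\gamma_k\gamma_l+\beta_k\gamma_l\gamma_j+\beta_l\gamma_j\gamma_k).$$

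*Step 7: the variance.* Write the part of $W_j$ that is quadratic in $\xi$ as a double sum over the observations. Its diagonal is
$$\frac1n\sum_{k+l=j}h_{kl}(Z_j-c_kZ_l-c_lZ_k+c_kc_l).$$
This is small, because $n^{-1}\sum_{k+l=j}|h_{kl}|\le\varepsilon^2(\log n)^C$ and the other terms are $1/n$ times bilinear terms as in Step 6.

Given $v$, the rest of $W_j$ is the sum of a constant, a centred linear statistic and a degenerate U-statistic of order two. These three parts are orthogonal. As $f\le1+3\sigma_*$, the last two have second moments at most
$$\frac{4(1+3\sigma_*)}n\sum_{k+l=j}h_{kl}^2|v_l|^2\qquad\text{and}\qquad\frac{2(1+3\sigma_*)^2}{n^2}\sum_{k+l=j}h_{kl}^2 .$$
By Wick's formula, the first has second moment $2\sum_{k+l=j}h_{kl}^2\,\mathsf E|v_k|^2\,\mathsf E|v_l|^2$. Now $\mathsf E|v_k|^2+1/n=1/(n\beta_k)$, so Jensen's inequality in (A.9) gives
$$\Big(\sum_j\mathsf E|y_j|^2\Big)^{1/2}\le\{1+o(1)\}\Big(\frac2{n^2}\sum_{k,l\ne0}\frac{h_{kl}^2}{\beta_k\beta_l}\Big)^{1/2}+o(\varepsilon^2).$$

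On the support of $\zeta_1$ the summand is bounded. Off that support it is $1/16$ of the left side of (2.1), up to the truncation error. Dominated convergence therefore gives
$$\limsup\frac{\Delta_n(B)}{\varepsilon^4}\le J\big(\Gamma_1\Gamma_2\Gamma_3+(1-2\zeta)\Sigma\big).$$
Where $x_1,x_2,x_3\ne0$, the function $\Sigma$ is continuous and positive. There we can solve $\Gamma_1\Gamma_2\Gamma_3+(1-2\zeta_*)\Sigma=\mu_*$ for a continuous invariant $\zeta_*$. Take for $\zeta_1$ cut-off and mollified versions of $\zeta_*-1/4$. As $J(\mu_0)$ and $J(\mu_*)$ are finite, the right-hand side can be brought arbitrarily close to $J(\mu_*)=\mathcal C(\Gamma)$. □

**Proof of Theorem 2** We keep the term *negligible* from the previous proof.

*Step 1: the correction.* The statistics $P$ and $P'$ are the averages of $e_1(\Theta_i)e_1(\Theta_{i'})$ and of $e_2(\Theta_i)\bar e_1(\Theta_{i'})$ over $i\ne i'$. Separating coincident indices, we find
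$$\mathsf E\bar Z_i\rho_i=a_i(|c_i|^2-m_i),\qquad \mathsf E\bar P\rho_2=a_2\{(1+m_2)\bar c_1^2c_2-2m_2|c_1|^2\},$$
$$\mathsf E\bar P'\rho_1=a_1\{(1+m_1)c_1^2\bar c_2-m_1(|c_1|^2+|c_2|^2)\}.$$
In the combination defining $H_1$ and $H_2$, all terms depending on $f$ cancel, leaving
$$\mathrm{Re}\,\mathsf E(\bar H_1\rho_1+\bar H_2\rho_2)=G .$$
By the choice of $j_0$, we have $G\asymp n^{-2}$ and $w_{j_0}\asymp R^{2|r|}$. Also $|H_1|^2+|H_2|^2\le4$ and $w_{2j_0}=4^{|r|}w_{j_0}$. Expanding the squares gives, for every $f$,
$$\mathsf{MISE}_f[\hat f^{(r)}]-\mathsf{MISE}_f[f^{\flat(r)}]\ge2w_{j_0}\Big(\frac{G^2}2-\frac{G^2}4\Big)\ge cR^{2|r|}n^{-4}.\tag{A.10}$$

The sequence $\gamma^\circ$ is bounded and satisfies (4.1) with $M=R\log^2n$, and $V(\gamma^\circ)\ge cR^{2|r|+d}/n$. For every sample, the integrated squared error $\ell^\flat$ of $f^{\flat(r)}$ satisfies
$$|\ell^\flat-\ell(\gamma^\circ)|\le CR^{2|r|}n^{-2}\le V(\gamma^\circ)/\log n .\tag{A.11}$$

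*Step 2: concentration.* Let $S$ be defined as $\hat S$, with $c_j$ in place of $Z_j$. The sum has at most $5^dn$ terms. By the bounded differences inequality, $|\hat S-S|\le\frac12\log^2n$ outside a negligible event, whatever $f$ is.

Assume in Steps 2 and 3 that $S\le2\log^2n$. Let $b$ be a bounded, real, even sequence supported in $0<|j|_\infty\le M\le n^{1/d}$, and put $\tau=M^{2|r|+d/2}/n$. We claim that, outside a negligible event,
$$\Big|\sum w_jb_j(|\xi_j|^2-1/n)\Big|\le\tau(\log n)^C,\qquad\Big|\sum w_jb_j\bar c_j\xi_j\Big|\le\tau^{1/2}\|bc\|_w(\log n)^C.\tag{A.12}$$

The second sum is the centred empirical mean of $\varphi=\sum w_jb_j\bar c_je_j$. Here $\|\varphi\|_\infty\le CM^{|r|+d/2}\|bc\|_w$. The matrix $(c_{j-k})$, with $j,k$ in the support of $b$, has Hilbert–Schmidt norm at most $CM^{d/2}S$. Hence $\mathsf E\varphi(\Theta_1)^2\le CM^{2|r|+d/2}S\|bc\|_w^2$, and Bernstein's inequality applies.

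For the first sum, put
$$\Phi(\theta,\theta')=\sum_j w_jb_j\{e_j(\theta)-c_j\}\overline{\{e_j(\theta')-c_j\}} .$$
The diagonal $n^{-2}\sum_i\Phi(\Theta_i,\Theta_i)$ differs from $\sum w_jb_j/n$ by at most $C\tau S$. Moreover,
$$\|\Phi\|_\infty\le CM^{2|r|+d},\qquad\mathsf E\Phi^2\le\sum_{j,k}w_jb_jw_kb_k|c_{j-k}|^2\le CM^{4|r|+d}S^2 .$$
We use the following consequence of the inequality of Giné et al. (2000); see Houdré and Reynaud-Bouret (2003, Theorem 3.4). For a bounded, symmetric, degenerate kernel $\Phi$ and $t\ge1$, with an absolute constant $C$,
$$\mathsf P\Big(\Big|\sum_{i\ne i'}\Phi(\Theta_i,\Theta_{i'})\Big|>Ct^2\{n(\mathsf E\Phi^2)^{1/2}+n^{1/2}\|\Phi\|_\infty\}\Big)\le Ce^{-t}.$$
Taking $t=\log^2n$ and recalling that $M^d\le n$ proves (A.12).

*Step 3: comparison of scores.* Apply (A.12) simultaneously to $b=\lambda^2$, $\lambda(1-\lambda)$ and $\lambda-\lambda'$, for all $\lambda,\lambda'\in\Lambda_n\cup\{\gamma^\circ\}$. By (4.1), the corresponding $\tau$ is at most $e^{-\sqrt{\log n}/4}$ times $V(\lambda)$ in the first two cases, and times $V(\lambda)+V(\lambda')$ in the third. This factor is smaller than any negative power of $\log n$.

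Consequently $\|\lambda\xi\|_w^2=\{1+o(1)\}V(\lambda)$. Expanding $\ell(\lambda)=\|\lambda\xi-(1-\lambda)c\|_w^2$ then gives $\ell(\lambda)\ge V(\lambda)/2$. It follows that
$$\|(\lambda-\lambda')c\|_w^2\le6D(\lambda,\lambda'),\qquad D(\lambda,\lambda')\le4\{\ell(\lambda)+\ell(\lambda')\}.$$
With $b=\lambda-\lambda'$, we have the identity
$$\ell(\lambda)-\ell(\lambda')-\mathsf{CV}(\lambda)+\mathsf{CV}(\lambda')=2\sum w_jb_j(\bar c_j\xi_j+|\xi_j|^2-1/n).$$
Hence, outside a negligible event and for all pairs,
$$|\ell(\lambda)-\ell(\lambda')-\mathsf{CV}(\lambda)+\mathsf{CV}(\lambda')|\le D(\lambda,\lambda')/\log n .\tag{A.13}$$

*Step 4: conclusion.* For every sample and every $f$, any two of the losses $\ell^\flat$ and $\ell(\lambda)$ differ by at most $n^C$. So negligible events contribute $O(n^{-p})$ to differences of risks, for every $p$.

If $S>2\log^2n$, then (4.2) fails outside a negligible event. If $S\le2\log^2n$ and (4.2) holds, then (A.13) and (A.11) give $\ell(\hat\lambda)\le\ell^\flat$. In both cases, outside a negligible event, the loss of $\check f^{(r)}$ is at most $\ell^\flat$. Now *i)* follows from (A.10).

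If $\|f\|_2\le\log n$, then $S\le\log n$, and $\hat S\le\log^2n$ outside a negligible event. By (A.13) and the bound on $D$,
$$\ell(\hat\lambda)\le(1+C/\log n)\min_{\Lambda_n}\ell(\lambda).$$
If the second condition in (4.2) fails, then
$$\ell(\gamma^\circ)\le\ell(\hat\lambda)+12\{\ell(\hat\lambda)+\ell(\gamma^\circ)\}/\log n .$$
With (A.11), this gives $\ell^\flat\le(1+C/\log n)\ell(\hat\lambda)$. Finally, $\mathsf E\min\ell(\lambda)\ge1/(4n)$, which absorbs the negligible events. This proves *ii)*. □

**Proof of Corollary 1** Let $v=\{IL^{2\nu}/(n\prod_s\nu_s^{\nu_s})\}^{1/(1+\nu)}$, and let $M_s$ be the integer part of $\{L^2/(\nu_sv)\}^{1/(2q)}$. Then $M_s\asymp n^{1/(2q+2|r|+d)}$, and the corresponding weights satisfy (4.1) for large $n$.

Since $(1-\lambda_j)^2\le\sum_s(j_s/M_s)^{2q}$, the squared bias in (3.1) is at most
$$L^2\sum_sM_s^{-2q}=\{\nu+o(1)\}v .$$
The variance is at most
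$$V(\lambda)=\{I+o(1)\}\,n^{-1}\prod_sM_s^{2r_s+1}=\{1+o(1)\}v .$$
Apply Theorem 2 *ii)*. □

**Proof of Corollary 2** Shifting the contour in the integral for $\mathcal I_j$ gives $\mathcal I_j(\kappa)\le e^{-|j|t}\mathcal I_0(\kappa\cosh t)$ for $t>0$. With $t=\kappa^{-1/2}\le1$, this yields
$$\mathcal I_j(\kappa)/\mathcal I_0(\kappa)\le e^{1-|j|/\sqrt\kappa}.$$
A von Mises variable multiplied by $\kappa^{1/2}$ converges in law to a standard normal variable. So the characteristic functions converge locally uniformly, and the tail bound makes the convergence in Definition 1 uniform. The sequence is therefore positive and regular, and *i)* follows from Theorem 1.

In *ii)*, domination is Theorem 2 *i)*. Some $j\neq0$ has $w_j|c_j|^2>0$, and $c_j\to0$. By (3.1) and Lemma 1,
$$\mathsf{MISE}_f[\hat f^{(r)}]\ge c_f\big(\kappa^{-2}+\kappa^{|r|+d/2}/n\big)\ge c_f'\,n^{-4/(4+2|r|+d)}$$
for some $c_f,c_f'>0$. Corollary 1 gives $\mathsf{MISE}_f[\check f^{(r)}]=O(n^{-6/(6+2|r|+d)})$, so the ratio tends to zero. □
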